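\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\B}{{\mathbb B}}
\newcommand{\SSS}{{\mathbb S}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dint}{\textup{d}}
\newcommand{\bM}{{\mathbf m}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title[Random polytopes and mixed volumes]{The isotropic constant of symmetric random polytopes on $\ell_p$-spheres via mixed volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the symmetric convex hull of $N$ independent points drawn from the cone measure on the $\ell_p$-unit sphere of $\R^n$. J.~H\"orrmann, J.~Prochno and C.~Th\"ale showed that its isotropic constant is at most an absolute constant with high probability if $1\leq p<\infty$ and $n+1\leq N\leq e^{\sqrt n}$. We give a short and elementary proof. It covers all $1\leq p\leq\infty$ and all $N\geq n$ without distinguishing cases, and the exceptional probability is at most $2e^{-n\log(2N/n)}$. From convex geometry it needs only the Brunn--Minkowski inequality and the basic properties of mixed volumes.
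\end{abstract}
\maketitle

\section{Introduction}

Bourgain's hyperplane conjecture \cite{Bou} asserts that the isotropic constants of all convex bodies, in all dimensions, have a common upper bound. While it was open, random polytopes served as an important test case. Klartag and Kozma \cite{KK} obtained a high-probability bound for Gaussian polytopes. Their method was adapted to points on the Euclidean sphere by Alonso-Guti\'errez \cite{A} and to uniform points in an unconditional body by Dafnis, Giannopoulos and Gu\'edon \cite{DGG}.

H\"orrmann, Prochno and Th\"ale \cite{HPT} treated the cone measure on an $\ell_p$-sphere. They bound the volume of the polytope from below by combining a comparison with $L_q$-centroid bodies \cite{DGT}, the Klartag--Milman estimate for the volume of these bodies \cite{KM} and, for few points, a result of Pivovarov \cite{Piv}. For the matching upper bound they prove $\psi_2$-estimates, separately for $p<2$ and $p\geq2$, using theorems of Schechtman and Zinn \cite{SZ} and of Gluskin and Kwapie\'n \cite{GK}. Prochno, Th\"ale and Turchi \cite{PTT} later covered all unconditional bodies and all $N>n$, with exceptional probability $c_1e^{-c_2n}$. They take the volume bound from \cite{DGG} and derive their $\psi_2$-estimate from work of Bobkov and Nazarov \cite{BN}.

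The conjecture itself has since been proved by Klartag and Lehec \cite{KL}, using a bound of Guan \cite{Guan}, so the conclusions above are now known to hold with probability one. Further proofs appear in \cite{Biz,Bra,KiM,KL2}. The most direct one that we know is due to Kipp and Milman \cite{KiM}. It differentiates the Monge--Amp\`ere equation of Gaussian optimal transport twice, and it depends on Brenier's theorem, on Caffarelli's regularity and contraction theorems, and on truncation and approximation arguments.

The purpose of this note is to prove the theorem of \cite{HPT} without any of these results. The contribution is the proof, as the statement is also a consequence of \cite{KL}. We keep the two-step scheme of \cite{KK}, in the $\ell_1$-form given to it in \cite{DGG}. The simplification comes from

\renewcommand\labelitemi{\tiny$\bullet$}
\begin{itemize}
\item a lower bound for the volume by the mixed volume of $n$ independent subpolytopes, which Jensen's inequality reduces to an estimate in one fixed direction, and
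\item an implicit choice of scale, for which the exponential moment needed in the upper bound is known by definition and also yields that one-dimensional estimate.
\end{itemize}
As a result, no moment or volume associated with the $\ell_p$-ball is ever computed.

\medskip

Section \ref{sec:result} states the theorem and describes where the ideas come from. Section \ref{sec:prelim} contains the classical background, and the theorem is proved in Section \ref{sec:proof}.

\section{Presentation of the result}\label{sec:result}

Let $K\subseteq\R^n$ be a convex body, that is, a compact convex set with interior points, and let $Y$ be uniformly distributed in $K$. The isotropic constant of $K$ is the affine invariant
\begin{equation}\label{eq:L}
L_K=\frac{(\det\Cov Y)^{1/(2n)}}{\vol_n(K)^{1/n}}\,.
\end{equation}
If $K$ is symmetric, meaning $K=-K$, its cone measure assigns to a Borel set $B$ in the boundary of $K$ the mass
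\[
\bM_K(B)=\frac{\vol_n(\{rx:x\in B,\ 0\leq r\leq1\})}{\vol_n(K)}\,.
\]
For $N\geq n$ independent points $X_1,\dots,X_N$ with law $\bM_K$ we put
\[
K_N=\conv\{\pm X_1,\dots,\pm X_N\}\,.
\]
Hyperplanes through the origin have cone measure zero, so $K_N$ is almost surely a convex body. We write $\B_p^n$ for the unit ball of the $\ell_p$-norm $\|\cdot\|_p$ on $\R^n$.

\begin{theorem}\label{thm:main}
Let $1\leq p\leq\infty$ and $N\geq n$, and let $X_1,\dots,X_N$ be independent with law $\bM_{\B_p^n}$. Then, with $c=88e^{10}$,
\[
\bP\big(L_{K_N}\leq c\big)\geq1-2e^{-n\log(2N/n)}\,.
\]
\end{theorem}

\begin{remark}
The main theorem of \cite{HPT} gives the probability $1-e^{-c_1\sqrt N}-2e^{-c_2n\log(2N/n)}$ for $p<\infty$ and $n+1\leq N\leq e^{\sqrt n}$. It follows from Theorem \ref{thm:main} with $c_2=1$ and any $c_1>0$. We have not optimized $c$, which is far larger than the constants in \cite{KiM,KL2}.
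\end{remark}

The closest precursor of our volume estimate is Pivovarov's bound for random determinants \cite{Piv}, in which the columns are exposed one at a time and a negative moment is controlled at each stage. Up to a factor, an absolute determinant is a mixed volume of segments, which is also the connection behind Vitale's formula for its expectation \cite{Vit}. We replace each segment by the symmetric convex hull of $\lfloor N/n\rfloor$ sample points. (Expected mixed volumes of independent convex hulls are studied, for random walks, in \cite{BZ}.) The usual approach shows instead that $K_N$ contains a fixed body, provided that $N/n$ is large; see \cite{DGG,DGT} and the account in \cite{PT}. From that literature we borrow the idea of looking at tails of size $e^{-q}$ with $q$ of order $\log(2N/n)$. The radial comparison between the cone measure and the uniform distribution is used in \cite{HPT} as well.

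\section{Some Preliminaries}\label{sec:prelim}

\subsection{General notation}

The support function of a non-empty compact convex set $A$ is $h_A(u)=\max_{x\in A}\langle x,u\rangle$. We write $\one=(1,\dots,1)\in\R^n$ and agree that $0^{-s}=\infty$ for $s>0$.

Let $K$ be a symmetric convex body, let $X$ have law $\bM_K$, and let $R$ be independent of $X$ with $\bP(R\leq t)=t^n$ for $0\leq t\leq1$. By the definition of $\bM_K$ and the homogeneity of volume,
\begin{equation}\label{eq:polar}
RX\ \text{is uniformly distributed in }K,\qquad \bE R=\frac n{n+1}\geq\frac12\,.
\end{equation}

\subsection{Mixed volumes}

The mixed volume $V(A_1,\dots,A_n)$ of non-empty compact convex sets in $\R^n$ is non-negative, continuous and symmetric in its arguments. We use the following two properties, see \cite[Section 5.1]{Sch}.
\begin{itemize}
\item[(V1)] $V$ is increasing in each argument under inclusion, and $V(A,\dots,A)=\vol_n(A)$.
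\item[(V2)] Given $A_2,\dots,A_n$, there is a finite non-negative Borel measure $\mu$ on the Euclidean unit sphere $\SSS^{n-1}$ such that $V(A,A_2,\dots,A_n)=\int h_A\,\dint\mu$ for all $A$.
\end{itemize}

\subsection{Tails of linear functionals}

The next lemma is a standard consequence of the Brunn--Minkowski inequality, which says that $\vol_n(\lambda A+(1-\lambda)B)\geq\vol_n(A)^\lambda\vol_n(B)^{1-\lambda}$ for compact convex sets $A,B$ and $0<\lambda<1$ \cite[Section 7.1]{Sch}.

\begin{lemma}\label{lem:tails}
Let $Y$ be uniformly distributed in a symmetric convex body $K$, let $\theta\neq0$, and put $\xi=|\langle Y,\theta\rangle|$ and $F(t)=\bP(\xi>t)$. Then
\begin{equation}\label{eq:tails}
F(\lambda t)\geq F(t)^\lambda\qquad\text{for all }t\geq0,\ 0<\lambda\leq1\,.
\end{equation}
Moreover, $\bE\xi^2\leq2(\bE\xi)^2$.
\end{lemma}

\begin{proof}
The caps $C_t=\{x\in K:\langle x,\theta\rangle\geq t\}$ satisfy $F(t)=2\vol_n(C_t)/\vol_n(K)$ and $C_{\lambda t}\supseteq\lambda C_t+(1-\lambda)C_0$. Since $F(0)=1$, the Brunn--Minkowski inequality gives \eqref{eq:tails}. Multiplying \eqref{eq:tails} for $\lambda$ and for $1-\lambda$ shows that $F(s+t)\leq F(s)F(t)$. Hence
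\[
\bE\xi^2=2\int_0^\infty\!\!\int_0^\infty F(s+t)\,\dint s\,\dint t\leq2(\bE\xi)^2\,.\qedhere
\]
\end{proof}

\subsection{A bound for the isotropic constant of a polytope}

The following deterministic estimate comes from \cite{DGG}. We include its proof.

\begin{lemma}\label{lem:polytope}
Let $P=\conv\{\pm x_1,\dots,\pm x_N\}$ be a convex body in $\R^n$, and let
\begin{equation}\label{eq:W}
W=\frac1n\,\max_{|I|=n}\ \max_{\varepsilon_i=\pm1}\Big\|\sum_{i\in I}\varepsilon_ix_i\Big\|_1\,,
\end{equation}
where $I\subseteq\{1,\dots,N\}$. Then $L_P\,\vol_n(P)^{1/n}\leq4W/n$.
\end{lemma}

\begin{proof}
Triangulate each facet of $P$ without adding vertices. This dissects $P$ into simplices $\conv\{0,v_1,\dots,v_n\}$, where $v_1,\dots,v_n$ are linearly independent and are therefore of the form $\pm x_i$ with distinct indices $i$. A uniform point in such a simplex is $U=\sum_it_iv_i$, where $(t_1,\dots,t_n)$ is uniform in $\{t_i\geq0,\ \sum_it_i\leq1\}$, so that $\bE\,t_it_k=(1+\delta_{ik})/((n+1)(n+2))$. Thus the $j$th coordinate of $U$ satisfies
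\[
n\,\bE|U_j|\leq\Big(\sum_iv_{ij}^2+\Big(\sum_iv_{ij}\Big)^2\Big)^{1/2}
\leq\sqrt3\,\bE\Big|\sum_i\varepsilon_iv_{ij}\Big|+\Big|\sum_iv_{ij}\Big|
\]
with independent uniform signs $\varepsilon_i$. The last step is Khintchine's inequality for $S=\sum_i\varepsilon_iv_{ij}$, which follows from $\bE S^4\leq3(\bE S^2)^2$ and H\"older's inequality $(\bE S^2)^3\leq(\bE|S|)^2\,\bE S^4$.

Summing over $j$ and averaging over the simplices, we get $\bE\|Y\|_1\leq(1+\sqrt3)W$ for $Y$ uniform in $P$. Hadamard's inequality, Lemma \ref{lem:tails} and the arithmetic-geometric mean inequality now give
\[
(\det\Cov Y)^{1/(2n)}\leq\prod_{j=1}^n(\bE Y_j^2)^{1/(2n)}\leq\frac{\sqrt2}n\,\bE\|Y\|_1\leq\frac{4W}n\,.
\]
By \eqref{eq:L}, this is the assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The starting point}

Put $m=\lfloor N/n\rfloor\geq1$ and define $q>0$ by
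\[
qe^q=m\,.
\]
Then $q>1/2$. Since also $4q\leq e^{2q}$, we have
\begin{equation}\label{eq:q}
2<e<e^{2q}\qquad\text{and}\qquad 2N/n\leq4m\leq e^{3q}\,.
\end{equation}

Dilations do not affect $L_{K_N}$, so we may draw the points from $\bM_K$, where $K=r\B_p^n$ and $r>0$ is at our disposal. For $X$ with law $\bM_K$, set
\[
\Phi(y)=\bE\,e^{|\langle X,y\rangle|/4}\,,\qquad y\in\R^n\,.
\]
As $r$ runs through $(0,\infty)$, the value $\Phi(\one/n)$ increases continuously from $1$ to $\infty$. We fix $r$ so that $\Phi(\one/n)=2e^{q/2}$.

The function $\Phi$ is convex and invariant under sign changes and permutations of the coordinates. If $\|\theta\|_1=1$, then $\one/n$ is the average of the $n$ cyclic shifts of $(|\theta_1|,\dots,|\theta_n|)$. Consequently,
\begin{equation}\label{eq:scale}
\Phi(\sigma/n)\leq2e^{q/2}\leq\Phi(\theta)\qquad\text{if }\sigma\in\{-1,1\}^n\text{ and }\|\theta\|_1=1\,.
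\end{equation}

From here on we use only that $K$ is a symmetric convex body satisfying \eqref{eq:scale}. In Step 1 the right-hand inequality gives a lower bound for $\vol_n(K_N)$. In Step 2 the left-hand one gives an upper bound for the quantity $W$ of Lemma \ref{lem:polytope}.

\subsection{Step 1}

Split the first $nm$ points into $n$ blocks and consider the independent random polytopes
\[
P_k=\conv\{\pm X_i:(k-1)m<i\leq km\}\,,\qquad k=1,\dots,n\,.
\]
We compare them, one direction at a time, with the cube $Z=[-q,q]^n$, whose support function is $h_Z(\theta)=q\|\theta\|_1$.

\begin{lemma}\label{lem:direction}
Under \eqref{eq:scale}, for every $k$ and every $\theta\neq0$,
\[
\bE\bigg(\frac{h_{P_k}(\theta)}{h_Z(\theta)}\bigg)^{-q/2}\leq2\,.
\]
\end{lemma}

\begin{proof}
We may assume that $\|\theta\|_1=1$. With $R$ as in \eqref{eq:polar}, let $\xi=|\langle RX,\theta\rangle|$ and $F(t)=\bP(\xi>t)$. Jensen's inequality in the variable $R$ and \eqref{eq:scale} give
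\[
\bE e^{\xi/2}\geq\Phi(\theta)\geq2e^{q/2}\,.
\]
This forces $F(q)\geq e^{-q}$. Otherwise \eqref{eq:tails} would give $F(t)\leq F(q)^{t/q}\leq e^{-t}$ for all $t\geq q$, and hence
\[
\bE e^{\xi/2}=1+\frac12\int_0^\infty e^{t/2}F(t)\,\dint t\leq e^{q/2}+e^{-q/2}<2e^{q/2}\,.
\]

Now let $0<\lambda\leq1$. By \eqref{eq:tails} again, $F(\lambda q)\geq e^{-\lambda q}$. Since $h_{P_k}(\theta)$ is the maximum of $m$ independent copies of $|\langle X,\theta\rangle|$, and $|\langle X,\theta\rangle|\geq\xi$, we obtain
\[
\bP\big(h_{P_k}(\theta)\leq\lambda q\big)\leq(1-e^{-\lambda q})^m\,.
\]
Bernoulli's inequality and the convexity bound $e^{\lambda q}-1\leq\lambda(e^q-1)$ yield
\[
(1-e^{-\lambda q})^{-e^q}=\Big(1+\frac1{e^{\lambda q}-1}\Big)^{e^q}\geq\frac{e^q}{e^{\lambda q}-1}\geq\frac1\lambda\,.
\]
As $m=qe^q$, it follows that $\bP(h_{P_k}(\theta)\leq\lambda q)\leq\lambda^q$. Taking $\lambda=t^{-2/q}$ for $t\geq1$, we conclude that
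\[
\bE\big(h_{P_k}(\theta)/q\big)^{-q/2}\leq1+\int_1^\infty t^{-2}\,\dint t=2\,.\qedhere
\]
\end{proof}

To pass to the volume, we exchange the polytopes $P_k$ for the cube one after another.

\begin{proposition}\label{prop:volume}
Under \eqref{eq:scale},
\[
\bP\big(\vol_n(K_N)^{1/n}\leq2qe^{-10}\big)\leq e^{-3qn}\,.
\]
\end{proposition}

\begin{proof}
For $0\leq k\leq n$, let $V_k=V(P_1,\dots,P_k,Z,\dots,Z)$. By (V1), $V_0=(2q)^n$ and $V_n\leq\vol_n(K_N)$.

Fix $k\geq1$ and condition on $P_1,\dots,P_{k-1}$. By (V2) there is a measure $\mu$, determined by these polytopes and $Z$, such that $V_k=\int h_{P_k}\,\dint\mu$ and $V_{k-1}=\int h_Z\,\dint\mu$. If $V_{k-1}>0$, then $\dint\nu=h_Z\,\dint\mu/V_{k-1}$ is a probability measure, and Jensen's inequality gives
\[
\Big(\frac{V_k}{V_{k-1}}\Big)^{-q/2}=\Big(\int\frac{h_{P_k}}{h_Z}\,\dint\nu\Big)^{-q/2}\leq\int\Big(\frac{h_{P_k}}{h_Z}\Big)^{-q/2}\dint\nu\,.
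\]
Since $P_k$ is independent of $P_1,\dots,P_{k-1}$, Tonelli's theorem and Lemma \ref{lem:direction} show that
\[
\bE\big[V_k^{-q/2}\,\big|\,P_1,\dots,P_{k-1}\big]\leq2\,V_{k-1}^{-q/2}\,.
\]
This holds trivially if $V_{k-1}=0$. Iterating, we find that
\[
\bE\,\vol_n(K_N)^{-q/2}\leq2^n(2q)^{-qn/2}\,.
\]
By Markov's inequality and \eqref{eq:q}, the probability in the statement is at most $2^ne^{-5qn}\leq e^{-3qn}$.
\end{proof}

\subsection{Step 2}

Let $W$ be defined by \eqref{eq:W} for the points $X_1,\dots,X_N$.

\begin{proposition}\label{prop:W}
Under \eqref{eq:scale}, $\bP(W\geq44qn)\leq e^{-3qn}$.
\end{proposition}

\begin{proof}
Since $\|x\|_1$ is the maximum of $\langle x,\sigma\rangle$ over $\sigma\in\{-1,1\}^n$, we have
\[
W=\max_{|I|=n}\ \max_{\sigma\in\{-1,1\}^n}\ \sum_{i\in I}|\langle X_i,\sigma/n\rangle|\,.
\]
We exponentiate and bound the maxima by sums. Independence, \eqref{eq:scale}, the estimate $\binom Nn\leq(eN/n)^n$ and \eqref{eq:q} give
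\[
\bE e^{W/4}\leq\binom Nn2^n\big(2e^{q/2}\big)^n\leq\Big(\frac{2N}n\cdot e\cdot2\cdot e^{q/2}\Big)^n\leq e^{8qn}\,.
\]
Markov's inequality yields $\bP(W\geq44qn)\leq e^{8qn-11qn}$.
\end{proof}

\subsection{Completion of the proof}

By \eqref{eq:q}, the union of the events in Propositions \ref{prop:volume} and \ref{prop:W} has probability at most $2e^{-3qn}\leq2e^{-n\log(2N/n)}$. Outside this union, Lemma \ref{lem:polytope} gives
\[
L_{K_N}\leq\frac{4W}{n\,\vol_n(K_N)^{1/n}}\leq\frac{4\cdot44\,q}{2qe^{-10}}=88e^{10}\,.
\]
Theorem \ref{thm:main} is proved.\hfill$\Box$

\begin{remark}
The theorem remains true if $\B_p^n$ is replaced by any unconditional convex body $K$, that is, one invariant under sign changes of the coordinates. This recovers \cite[Theorem 1.1]{PTT}. Only \eqref{eq:scale} has to be arranged, which can be done by the standard argument for Lozanovskii's factorization \cite{Loz}.

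Indeed, $D=\{\Phi\leq2e^{q/2}\}$ is an unconditional convex body. Let $y$ maximize $\prod_jy_j$ on $D\cap[0,\infty)^n$. Applying the map $\mathrm{diag}(ny_1,\dots,ny_n)$ to $K$ and to the sample leaves $L_{K_N}$ unchanged and reduces matters to $y=\one/n$. The left-hand inequality in \eqref{eq:scale} follows. For $z\in D\cap[0,\infty)^n$, the derivative of $\sum_j\log(y_j+t(z_j-y_j))$ at $t=0$ equals $n\|z\|_1-n$ and is non-positive. Thus $D\subseteq\B_1^n$, and the continuity of $\Phi$ gives the right-hand inequality.
\end{remark}

\end{document}
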